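# METRIC ENTROPY AND STABLE TIE-BREAKING FOR CONVEX SETS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a closed, bounded, convex subset of a Hilbert space. We ask how stably, relative to the Hausdorff metric, a point can be selected from each closed convex subset of $X$. Nearest-point selections are Hölder continuous with exponent $1/2$. We show that, for $2/3<\alpha<1$, an $\alpha$-Hölder selection exists if and only if the $\delta$-entropy of $X$ is $O(\delta^{-s})$, where $s=(2-2\alpha)/(2\alpha-1)$. More generally, we characterize by local entropy the attainable moduli $\varphi$ for which $\varphi(t)/t$ is non-increasing and $\varphi(t)/t^\alpha$ is non-decreasing for some $\alpha>2/3$. A single selection attains, up to a constant, every such modulus which is attainable at all. The characterization fails at $\alpha=2/3$. We apply these results to obtain tie-breaking rules with error bounds of optimal order for convex finite horizon solution sets.

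**Key Words and Phrases**

Hausdorff metric, convex set, selection, nearest-point selection, modulus of continuity, metric entropy, Gaussian width, infinite horizon optimization, tie-breaking rule.

## 1 Introduction

An infinite horizon optimization problem is usually approached through its finite horizon truncations. When these have multiple optima, a planner must choose one strategy from each finite horizon solution set, and the choices may oscillate even though the sets converge. Schochetman and Smith [13] resolved this difficulty by choosing the strategy nearest to a fixed reference point. Their choices converge provided that the sets converge in the Hausdorff metric and the reference point has a unique nearest point in the limit set. They close by noting that the last condition is automatic for convex sets in a Hilbert space.

Since the planner must stop at some horizon, it matters how much accuracy is lost in breaking ties. If the solution set is within $\varepsilon$ of its limit, the nearest-point rule guarantees only an error of order $\sqrt\varepsilon$ (Daniel [6]). This leads to the following problem. Given a convex strategy space $X$ in a Hilbert space, what is the best modulus of continuity of a selection on its closed convex subsets, and which selection attains it?

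The answer is known in finite dimensions. There the Steiner point is Lipschitz, with an optimal constant of order $\sqrt{\dim X}$; see Przesławski and Yost [12] and Bubeck et al. [4]. Shvartsman [14] treats sets of bounded dimension in a Banach space. For infinite-dimensional $X$, no selection is Lipschitz [12]. Moreover, Vitale [17] showed that the Steiner point has no continuous extension to all compact convex subsets of Hilbert space. We know of no earlier criterion for any modulus strictly between $\varepsilon$ and $\sqrt\varepsilon$.

We show that above the exponent $2/3$ the answer depends only on the metric entropy of $X$. For example, if the $\delta$-entropy is $O(\delta^{-s})$ with $0<s<2$, then there is a selection with modulus
$$O\big(\varepsilon^{(2+s)/(2+2s)}\big),$$
and conversely such a selection forces this entropy bound. In particular, a selection with Hölder exponent greater than $2/3$ forces a closed, bounded, convex set to be compact. For exponents between $1/2$ and $2/3$ we obtain only a sufficient condition.

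Several ideas are borrowed. Averaging over a random linear perturbation and integrating by parts is the mechanism behind the Steiner point. Martínez-Rubio and Guzmán [9] combine such averaging with strong convexity, and with a split into large and small coordinates, to bound movement along nested sets. Our first lower bound adapts the replace-one argument of Bousquet and Elisseeff [3]. Local entropy and penalized Gaussian width come from statistics [1,5]. The entropy exponent $2$ is also critical in the comparison of entropy with volume by Milman and Pisier [10].

In section 2 we fix notation and list the standard facts we use. In section 3, we construct a selection $S^*$ for every compact convex $X$ and bound its modulus. In section 4, we obtain lower bounds valid for all selections by studying the point of $X$ nearest to a Gaussian reference point. In section 5, we prove the characterization (Theorem 5.2) and show that the threshold $2/3$ is exact. Finally, in section 6, we return to infinite horizon optimization. The optimal order is $\varepsilon\sqrt{\log(1/\varepsilon)}$ for a geometrically weighted cube of decision sequences and $\varepsilon^{3/4}$ for bounded capacity expansion paths.

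## 2 Moduli, Entropy and Width

Let $H$ be a real Hilbert space with closed unit ball $U$, and write $U(x,r)=x+rU$. Throughout, $X$ is a closed, bounded, convex subset of $H$ with more than one point. Let $\mathcal K(X)$ be the family of non-empty, closed, convex subsets of $X$, with the Hausdorff metric $D$. Recall that $|d(x,A)-d(x,B)|\le D(A,B)$ for all $x$ in $H$.

A *selection* is a mapping $S:\mathcal K(X)\to X$ with $S(A)\in A$ for all $A$. Its *modulus* is
$$\omega_S(\varepsilon)=\sup\{\|S(A)-S(B)\|:D(A,B)\le\varepsilon\}.$$
Joining $A$ to $B$ through the closures of the sets $(1-t)A+tB$ shows that
$$\omega_S(r\varepsilon)\le(1+r)\,\omega_S(\varepsilon),\qquad r>0.\tag{2.1}$$

Let $N(V,\delta)$ be the least number of closed $\delta$-balls centered in $V$ which cover $V$. The *entropy* of $X$ is $\log N(X,\delta)$. The *local entropy* $h(\delta)$ is the supremum of $\log|Z|$ over all $x$ in $X$ and all finite $Z\subseteq X\cap U(x,\delta)$ whose points are more than $\delta/2$ apart. Taking maximal such sets repeatedly, we obtain
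$$\log N\big(X\cap U(x,\delta),\,2^{1-j}\delta\big)\le\sum_{i=0}^{j-1}h(2^{-i}\delta),\qquad x\in X.\tag{2.2}$$
More precisely, the exponential of the right side bounds the number of balls of radius $2^{-j}\delta$, centered in $X$, needed to cover $X\cap U(x,\delta)$.

The letter $G$ denotes a standard Gaussian vector in a finite-dimensional subspace $E$ containing the sets under discussion. The *width* of a bounded set $V\subseteq E$ is $w(V)=\mathbb E\sup_{v\in V}\langle G,v\rangle$. The inequalities of Sudakov and Dudley [8] state that, with $C$ absolute,
$$\eta\sqrt{\log m}\le Cw(V),\qquad w(V)\le C\int_0^\infty\sqrt{\log N(V,u)}\,du,$$
the first whenever $V$ contains $m$ points at mutual distances at least $\eta$.

For a random vector $y$, put $\operatorname{Var}y=\mathbb E\|y-\mathbb Ey\|^2$. We use the following facts about a Lipschitz map $f:E\to E$ with Hermite components $f_l$ [2]. First, $\mathbb E\langle e,G\rangle f(G)=\mathbb E\,\partial_ef(G)$. Second,
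$$\operatorname{Var}f(G)=\sum_{l\ge1}\|f_l\|_{L^2}^2\le\sum_{l\ge1}l\,\|f_l\|_{L^2}^2=\mathbb E\|f'(G)\|_{HS}^2,\tag{2.3}$$
where $HS$ denotes the Hilbert–Schmidt norm. Third, the map $g\mapsto\mathbb Ef((g+G)/\sqrt2)$ has components $2^{-l/2}f_l$.

We also use two facts from [11]. Proximal maps of closed convex functions are non-expansive. The nearest-point map of a closed convex set is the gradient of a convex function.

Finally, for a convex set $Y\subseteq E$ and $\delta>0$, define
$$\ell_{Y,\delta}(g)=\delta^{-1}\sup\{\langle g,v\rangle:v\in(Y-Y)\cap\delta U\}.$$
This function is non-negative and $1$-Lipschitz in $g$. Since $Y-Y$ is convex and contains $0$, it is non-increasing in $\delta$, and
$$\langle g,y-y'\rangle\le\ell_{Y,\delta}(g)\max(\|y-y'\|,\delta),\qquad y,y'\in Y.\tag{2.4}$$

## 3 Averaged Nearest-Point Selections

In this section $X$ is compact. Define
$$\beta(\delta)=\inf_Y\,\big[1+\mathbb E\,\ell_{Y,\delta}(G)\big],$$
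where $Y$ ranges over the finite-dimensional closed convex sets with $d(x,Y)\le\delta$ for all $x$ in $X$. Then $\beta$ is finite and non-increasing.

Our selection moves a reference point toward the set in stages. The next lemma describes one stage. The coefficient $1$ of $\|z-z'\|$ in (i) is essential, because it prevents later stages from amplifying earlier errors.

**Lemma 3.1** *Let $0<\delta\le R$ and $b>\beta(\delta)$. There is a mapping $\Gamma:H\times\mathcal K(X)\to H$ with the following properties.*

*(i) If $D(A,B)\le\varepsilon$, then*
$$\|\Gamma(z,A)-\Gamma(z',B)\|\le\|z-z'\|+\min\big(120\,b\varepsilon,\sqrt{30R\varepsilon}\big).$$

*(ii) If $d(z,A)\le R$, then $\|\Gamma(z,A)-z\|\le6R$ and $d(\Gamma(z,A),A)\le3\delta$.*

**Proof:** Choose $Y\subseteq E$ as in the definition of $\beta(\delta)$ so that $\ell=\ell_{Y,\delta}$ has Gaussian mean at most $b-1$. By Markov's inequality, $\ell(G)\le2b-1$ with probability at least $1/2$. Multiply the Gaussian density by $\min(1,(2b-\ell)_+)$ and normalize, obtaining a density $\rho$. The normalizing factor is at most $2$ and the cutoff is $1$-Lipschitz. Hence
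$$\int|\partial_e\rho|\le4\qquad\text{for every unit vector }e\in E.\tag{3.1}$$
Put $\sigma=R/(2b)$. By (2.4), for $g$ in the support of $\rho$,
$$\sigma\langle g,y-y'\rangle\le R\max(\|y-y'\|,\delta),\qquad y,y'\in Y.\tag{3.2}$$
Let $x_A=x_A(z,g)$ minimize
$$\Psi_A(x)=15R\,d(x,A)+\tfrac12\|x-z\|^2-\sigma\langle g,x\rangle$$
over $Y$, and let $m_A(g)$ be the minimum value. Define $\Gamma(z,A)=\int x_A\,\rho\,dg$. By strong convexity,
$$\Psi_A(y)\ge\Psi_A(x_A)+\tfrac12\|y-x_A\|^2,\qquad y\in Y.\tag{3.3}$$

(i) The point $x_A$ is the value of a proximal map at $z+\sigma g$. Thus $\Gamma$ is non-expansive in $z$, and we may assume $z=z'$. We have $|\Psi_A-\Psi_B|\le15R\varepsilon$. Adding (3.3) for $A$ and for $B$ gives $\|x_A-x_B\|^2\le30R\varepsilon$, which yields the second bound.

For the first, note that $m_A$ is concave with gradient $-\sigma x_A$, and $|m_A-m_B|\le15R\varepsilon$. Integrating by parts and using (3.1), we get
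$$\sigma\langle e,\Gamma(z,A)-\Gamma(z,B)\rangle=\int(m_A-m_B)\,\partial_e\rho\le60R\varepsilon$$
for each unit vector $e$ in $E$. Both values of $\Gamma$ lie in $E$, so their distance is at most $120b\varepsilon$.

(ii) By convexity, it suffices to prove the two bounds for $x=x_A(z,g)$ with $g$ in the support of $\rho$. Choose $y_0$ in $Y$ within $\delta$ of the point of $A$ nearest to $z$. Then $\|y_0-z\|\le2R$ and $d(y_0,A)\le\delta$. Writing $u=\|x-y_0\|$, we obtain from (3.2) and (3.3) that
$$\tfrac12\|x-z\|^2+\tfrac12u^2\le15R\delta+2R^2+R\max(u,\delta)\le18R^2+\tfrac12u^2.$$
Hence $\|x-z\|\le6R$.

Now put $a=d(x,A)$, and choose $y_1$ in $Y$ within $\delta$ of the point of $A$ nearest to $x$. Then $\|y_1-x\|\le a+\delta$ and $d(y_1,A)\le\delta$. The first-order condition at $x$ gives
$$15R(a-\delta)\le\langle x-z-\sigma g,\,y_1-x\rangle\le7R(a+\delta).$$
Therefore $a\le3\delta$. ∎

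**Theorem 3.2** *If $X$ is compact, there is a selection $S^*$ such that*
$$\omega_{S^*}(\varepsilon)\le480\,\big[\varepsilon\beta(\delta)+\sqrt{\varepsilon\delta}\,\big]\qquad\text{for all }\varepsilon,\delta>0.$$

**Proof:** Suppose first that $\beta$ is unbounded. Let $\delta_0=\operatorname{diam}X$. Given $\delta_{k-1}$, put $b_k=2\beta(\delta_{k-1}/2)$. Let $\delta_k$ be the smallest of the numbers $2^{-i}\delta_{k-1}$, $i\ge1$, at which $\beta$ is less than $b_k$. Then
$$\delta_k\le\delta_{k-1}/2,\qquad b_{k+1}\ge2b_k.$$
Let $\Gamma_k$ be given by Lemma 3.1 with $\delta=\delta_k$, $R=3\delta_{k-1}$ and $b=b_k$. Fix $z_0$ in $X$ and define
$$z_k(A)=\Gamma_k(z_{k-1}(A),A),\qquad k=1,2,\ldots.$$
By induction, $d(z_k(A),A)\le3\delta_k$ and $\|z_k(A)-z_{k-1}(A)\|\le18\delta_{k-1}$. Thus $z_k(A)$ converges to a point $S^*(A)$ of $A$. Part (i) of the lemma gives
$$\omega_{S^*}(\varepsilon)\le\sum_{k\ge1}\min\big(120\,b_k\varepsilon,\sqrt{90\,\delta_{k-1}\varepsilon}\big).$$
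Fix $\delta>0$. For the indices with $\delta_{k-1}\ge2\delta$ we have $b_k\le2\beta(\delta)$, so these $b_k$ sum to at most $4\beta(\delta)$. Over the remaining indices, the numbers $\sqrt{\delta_{k-1}}$ sum to at most $5\sqrt\delta$. The bound follows.

If $\beta$ is bounded, carry out the construction with $\max(\beta(\delta),1/(m\delta))$ in place of $\beta(\delta)$, for $m=1,2,\ldots$. Let $S^*$ be a cluster point of the resulting selections in the compact product $\prod_{A\in\mathcal K(X)}A$. ∎

## 4 Lower Bound Results

In this section $X$ need not be compact, and $S$ is an arbitrary selection. We first show that $S$ must be unstable if points of $X$ can follow many independent signs without spreading too far.

**Lemma 4.1** *Let $e_1,\ldots,e_k$ be orthonormal and let $\xi$ be uniform on $\{-1,1\}^k$. Suppose $y$ is a random point of $X$ such that, for some $t>0$ and $\Lambda\ge1$,*
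$$\mathbb E\,\xi_j\langle e_j,y\rangle\ge t\quad(j=1,\ldots,k),\qquad\operatorname{Var}y\le\Lambda kt^2.$$
*Then $\omega_S(256\Lambda^2t/\sqrt k)\ge t/2$.*

**Proof:** Put $m=\mathbb Ey$ and $u=2\Lambda t$. Define
$$L_\xi(x)=\sum_{j=1}^k|\langle e_j,x-m\rangle-u\xi_j|+\frac{\|x-m\|^2}{2u},$$
$$A_\xi=\{x\in X:L_\xi(x)\le\min_XL_\xi+kt/4\}.$$
For real $a$, we have $|a-u\xi_j|\le u-\xi_ja+a^2/(2u)$. Hence
$$\mathbb E\min_XL_\xi\le\mathbb EL_\xi(y)\le ku-kt+\operatorname{Var}y/u\le ku-kt/2.\tag{4.1}$$
Since $L_\xi(m)=ku$, every $A_\xi$ lies in $U(m,2u\sqrt k)$.

Let $\xi'$ differ from $\xi$ in the $j$-th sign only. Then $|L_\xi-L_{\xi'}|\le2u$ everywhere. Thus, at a point $x$ of $A_\xi$, the function $L_{\xi'}$ exceeds its minimum by at most $kt/4+4u$. Move $x$ toward the minimizer of $L_{\xi'}$ by the fraction $4u/(kt/4+4u)$ of their distance. By convexity, the new point is in $A_{\xi'}$. By symmetry,
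$$D(A_\xi,A_{\xi'})\le\frac{16u}{kt}\cdot4u\sqrt k=\frac{256\Lambda^2t}{\sqrt k}=:\varepsilon.$$
The triangle inequality now gives
$$|\langle e_j,S(A_\xi)-m\rangle-u\xi_j|+|\langle e_j,S(A_{\xi'})-m\rangle-u\xi'_j|\ge2u-\omega_S(\varepsilon).$$
Averaging over $\xi$ and summing over $j$, we get $\mathbb EL_\xi(S(A_\xi))\ge ku-k\omega_S(\varepsilon)/2$. By (4.1) and the definition of $A_\xi$, the left side is at most $ku-kt/4$. ∎

We will produce such a configuration from the nearest-point map. Let $X'$ be a compact convex subset of $X$, with more than one point, lying in a finite-dimensional subspace $E$. Let $P:E\to X'$ be its nearest-point map. Almost everywhere, the derivative $J$ of $P$ is symmetric with eigenvalues in $[0,1]$. The directions in which $J$ is large vary from point to point, whereas Lemma 4.1 requires fixed directions. The next lemma finds them.

**Lemma 4.2** *Let $p\in E$, $\sigma>0$, $x=P(p+\sigma G)$ and $V=\operatorname{Var}x>0$. If $\sigma\,\mathbb E\langle G,x\rangle\le KV$ for some $K\ge1$, then*
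$$\omega_S(\sigma^2/\sqrt V)\ge c_K\sigma,$$
*where $c_K>0$ depends only on $K$.*

**Proof:** Put $v=V/\sigma^2$ and $\tau=\sigma/\sqrt2$. By (2.3) and integration by parts, the Hermite components $x_l$ of $x$ satisfy
$$\sum_ll\,\|x_l\|_{L^2}^2=\sigma^2\,\mathbb E\|J\|_{HS}^2\le\sigma^2\,\mathbb E\operatorname{tr}J=\sigma\,\mathbb E\langle G,x\rangle\le KV,\tag{4.2}$$
where $J$ is evaluated at $p+\sigma G$. Consider the smoothed map $g\mapsto\mathbb EP(p+\tau g+\tau G)$. Its Gaussian variance is $\sum_{l\ge1}2^{-l}\|x_l\|_{L^2}^2$, which is at least $2^{-K}V$ by (4.2) and Jensen's inequality. Its derivative is $\tau M(g)$, where $M(g)=\mathbb EJ(p+\tau g+\tau G)$. Hence (2.3) and (4.2) give
$$\mathbb E\|M(G)\|_{HS}^2\ge2^{1-K}v,\qquad\mathbb E\operatorname{tr}M(G)\le Kv.$$
Put $\kappa=2^{-K}/K$. We may then fix $g$ so that $M=M(g)$ satisfies
$$\|M\|_{HS}^2\ge\kappa\operatorname{tr}M+2^{-K}v.$$
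Let $e_1,\ldots,e_k$ be orthonormal eigenvectors for all eigenvalues of $M$ which are at least $\kappa/2$. As the eigenvalues lie in $[0,1]$,
$$k\ge\|M\|_{HS}^2-\tfrac\kappa2\operatorname{tr}M\ge\tfrac\kappa2\operatorname{tr}M+2^{-K}v.\tag{4.3}$$
Let $q=p+\tau g$ and $y=P(q+\tau G)$. By (2.3) and (4.3),
$$\operatorname{Var}y\le\tau^2\operatorname{tr}M\le2\tau^2k/\kappa.$$
Write $G_j=\langle e_j,G\rangle$, let $\xi_j$ be its sign, and put
$$u_j=\tau^{-1}\langle e_j,\ y-P(q+\tau G-\tau G_je_j)\rangle.$$
Since $P$ is monotone and non-expansive, $u_jG_j\ge0$ and $|u_j|\le|G_j|$. The subtracted term is independent of $G_j$. Therefore
$$\mathbb E|G_ju_j|=\langle e_j,Me_j\rangle\ge\kappa/2,\qquad\mathbb E\,\xi_j\langle e_j,y\rangle=\tau\,\mathbb E|u_j|.$$
By the Cauchy–Schwarz inequality,
$$\kappa^2/4\le\mathbb E|u_j|\cdot\mathbb E|G_j|^3\le2\,\mathbb E|u_j|.$$
Thus Lemma 4.1 applies with $t=\tau\kappa^2/8$ and $\Lambda=128\kappa^{-5}$. Since $k\ge2^{-K}v$, the conclusion follows from (2.1). ∎

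The hypothesis of Lemma 4.2 can be arranged by choosing $p$ and $\sigma$ extremally. Define
$$\Phi(p,\sigma)=\mathbb E\max_{x\in X'}\Big[\langle G,x-p\rangle-\frac{\|x-p\|^2}{2\sigma}\Big],\qquad F(\sigma)=\max_{p\in E}\Phi(p,\sigma).$$
The inner maximum is attained only at $x=P(p+\sigma G)$. Consequently $\Phi$ is continuously differentiable, with
$$\nabla_p\Phi=\frac{\mathbb Ex-p}{\sigma},\qquad\partial_\sigma\Phi=\frac{\mathbb E\|x-p\|^2}{2\sigma^2}.\tag{4.4}$$
Also,
$$\Phi(p,\sigma)\le\min\Big(\frac{\sigma\dim E}{2},\ w(X')-\frac{d(p,X')^2}{2\sigma}\Big).\tag{4.5}$$
Hence the maximum defining $F(\sigma)$ is attained, and by (4.4) it is attained at a point of $X'$. It is positive because $X'$ contains a segment.

**Theorem 4.3** *Let $0<\theta<1$ and $\sigma_0>0$. There is $\sigma$ in $(0,\sigma_0]$ such that*
$$F(\sigma)\ge(\sigma/\sigma_0)^\theta F(\sigma_0)\qquad\text{and}\qquad\omega_S\Big(\sqrt{\sigma^3/F(\sigma)}\Big)\ge c_\theta\,\sigma,$$
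*where $c_\theta>0$ depends only on $\theta$.*

**Proof:** By (4.5), the function $\sigma^{-\theta}\Phi(p,\sigma)$ attains its positive maximum over $E\times(0,\sigma_0]$ at some $(p,\sigma)$. There $\Phi=F(\sigma)$, and the first assertion holds.

At this point the gradient in $p$ vanishes and the derivative in $\sigma$ is non-negative. By (4.4), $\mathbb Ex=p$ and $V=\operatorname{Var}x\ge2\theta\sigma F(\sigma)$. Hence
$$\sigma\,\mathbb E\langle G,x\rangle=\sigma F(\sigma)+V/2\le V/\theta.$$
Apply Lemma 4.2 with $K=1/\theta$, and then (2.1). ∎

## 5 Selections and Metric Entropy

Call $\varphi:(0,\infty)\to(0,\infty)$ *admissible* if $\varphi(t)/t$ is non-increasing and $\varphi(t)/t^\alpha$ is non-decreasing for some $\alpha>2/3$. Decreasing $\alpha$ if necessary, we assume $\alpha<1$. Then
$$\theta=3-\frac2\alpha\in(0,1),\qquad s=\frac{2-2\alpha}{2\alpha-1}\in(0,2).$$
With each $\varepsilon>0$ we associate the numbers
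$$\sigma=\varphi(\varepsilon),\qquad\delta=\frac{\sigma^2}{\varepsilon},\qquad n=\frac{\sigma^2}{\varepsilon^2},\qquad\psi=\frac{\sigma^3}{\varepsilon^2}=\sigma n=\delta\sqrt n=\frac{\delta^2}{\sigma}.\tag{5.1}$$
Both $\sigma$ and $\delta$ are increasing bijections of $(0,\infty)$ as functions of $\varepsilon$. We may therefore write $n=n(\delta)$ and $\psi=\psi(\sigma)$. The function $n$ is non-increasing. The functions $\delta^sn(\delta)$ and $\sigma^{-\theta}\psi(\sigma)$ are non-decreasing, since each is a positive power of $\varphi(\varepsilon)/\varepsilon^\alpha$.

In this section, $c$ and $C$ denote positive constants which may depend on $X$, on $\varphi$ and on the constants in the hypotheses. They do not depend on $X'$ or on the scale.

The counting argument in the next lemma adapts the proof of Ruzsa's triangle inequality [15].

**Lemma 5.1** *Suppose $\varphi$ is admissible and $h(\delta)\le Cn(\delta)$ for all $\delta>0$. Then $X$ is compact, and*
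$$\mathbb E\,\ell_{X',\delta}(G)\le C\sqrt{n(\delta)}$$
*for every $\delta>0$ and every finite-dimensional convex $X'\subseteq X$.*

**Proof:** Compactness follows from (2.2). Let $\eta=2^{-j}\delta$, where $j\ge0$. Suppose $v_1,\ldots,v_m$ are points of $(X-X)\cap\delta U$ more than $8\eta$ apart, and write $v_i=x_i-x_i'$ with $x_i,x_i'$ in $X$.

Let $Z$ and $Z'$ be maximal subsets of $X$ whose points are more than $4\eta$ and more than $\eta$ apart, respectively. Let $\pi:X\to Z'$ move each point by at most $\eta$. Put $Q=\max_{x\in X}|Z'\cap U(x,4\delta)|$. The $4\eta$-balls about $Z$ cover $X$, so $|Z'|\le Q|Z|$.

Consider the mapping
$$(z,i)\longmapsto\Big(\pi\big(\tfrac{z+x_i}2\big),\ \pi\big(\tfrac{z+x_i'}2\big)\Big),\qquad z\in Z,\ 1\le i\le m.$$
If $(z,i)$ and $(\tilde z,k)$ have the same image, then $\|v_i-v_k\|\le8\eta$, so $i=k$. Then $\|z-\tilde z\|\le4\eta$, so $z=\tilde z$. The mapping is therefore injective. The two components of each image are within $4\delta$ of each other. Hence $m|Z|\le Q|Z'|$, and $m\le Q^2$.

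A ball of radius $\eta/2$ contains at most one point of $Z'$. By the covering statement following (2.2),
$$\log m\le2\log Q\le C(j+3)\,n(\eta)\le C(j+3)2^{js}n(\delta).$$
Dudley's inequality now gives
$$w\big((X'-X')\cap\delta U\big)\le C\delta\sqrt{n(\delta)}\sum_{j\ge0}\sqrt{j+3}\;2^{-j(1-s/2)}.$$
The series converges because $s<2$. ∎

We can now prove our main result.

**Theorem 5.2** *Let $X$ be a closed, bounded, convex subset of a Hilbert space, and let $\varphi$ be admissible. The following are equivalent.*

*(i) There is a selection $S$ on $\mathcal K(X)$ with $\omega_S\le C\varphi$ for some $C$.*

*(ii) For some $C$,*
$$h\big(\varphi(\varepsilon)^2/\varepsilon\big)\le C\,\varphi(\varepsilon)^2/\varepsilon^2,\qquad\varepsilon>0.$$

*(iii) $X$ is compact, and the selection $S^*$ of Theorem 3.2, which does not depend on $\varphi$, satisfies $\omega_{S^*}\le C\varphi$ for some $C$.*

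**Proof:** Assume (i). Let $X'$ be as in section 4 and let $\sigma_0>0$. Take $\sigma$ from Theorem 4.3, let $\varepsilon$ correspond to it under (5.1), and put $\lambda=F(\sigma)/\psi(\sigma)$. If $\lambda>1$, then
$$c_\theta\sigma\le\omega_S(\varepsilon/\sqrt\lambda)\le C\varphi(\varepsilon/\sqrt\lambda)\le C\lambda^{-\alpha/2}\sigma.$$
Thus $\lambda\le C$ in all cases, and
$$F(\sigma_0)\le(\sigma_0/\sigma)^\theta F(\sigma)\le C(\sigma_0/\sigma)^\theta\psi(\sigma)\le C\psi(\sigma_0).$$

Now let $\sigma$ and $\delta$ be any pair related by (5.1). Let $x\in X$, and let $Z\subseteq X\cap U(x,\delta)$ be a finite set of at least two points which are more than $\delta/2$ apart. Take $X'$ to be the convex hull of $Z\cup\{x\}$. The definition of $\Phi(x,\cdot)$ gives
$$w(Z)\le F(\sigma')+\frac{\delta^2}{2\sigma'},\qquad\sigma'>0.\tag{5.2}$$
With $\sigma'=\sigma$, we get $w(Z)\le C\psi(\sigma)=C\delta\sqrt{n(\delta)}$. By Sudakov's inequality, $\log|Z|\le Cn(\delta)$. This proves (ii).

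Assume (ii). Apply Lemma 5.1 to the convex hull of a finite $\delta$-net of $X$. This gives $\beta(\delta)\le1+C\sqrt{n(\delta)}$. With $\delta$ as in (5.1), Theorem 3.2 yields
$$\omega_{S^*}(\varepsilon)\le C\big(\varepsilon+\varphi(\varepsilon)\big).$$
For $\varepsilon\le\operatorname{diam}X$ we have $\varepsilon\le C\varphi(\varepsilon)$, and beyond that point $\omega_{S^*}$ is constant. This proves (iii), which clearly implies (i). ∎

**Corollary 5.3** *Let $2/3<\alpha<1$ and $s=(2-2\alpha)/(2\alpha-1)$. There is an $\alpha$-Hölder selection on $\mathcal K(X)$ if and only if $\log N(X,\delta)=O(\delta^{-s})$.*

**Proof:** For $\varphi(t)=t^\alpha$, condition (ii) reads $h(\delta)\le C\delta^{-s}$. This is equivalent to the stated bound, by (2.2) and the inequality $h(\delta)\le\log N(X,\delta/4)$. ∎

If the local entropy is known from both sides, then $S^*$ is optimal in order at every small scale, even against a selection designed for that scale alone.

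**Corollary 5.4** *Suppose $\varphi$ is admissible and $cn(\delta)\le h(\delta)\le Cn(\delta)$ for all small $\delta$. Then, for all small $\varepsilon$,*
$$c\varphi(\varepsilon)\le\inf_S\omega_S(\varepsilon)\le\omega_{S^*}(\varepsilon)\le C\varphi(\varepsilon).$$

**Proof:** Contracting toward the center of a ball shows, by convexity, that $h$ is non-increasing. It also vanishes for large $\delta$. Hence condition (ii) holds, and the upper bound follows.

For any $X'$, write $\ell=\ell_{X',\delta}(G)$. Since $\ell_{X',\delta}$ is $1$-Lipschitz, $\operatorname{Var}\ell\le1$. The maximum defining $F$ is attained in $X'$, so (2.4) and Lemma 5.1 give, for small $\sigma$,
$$F(\sigma)\le\mathbb E\big[\ell\delta+\sigma\ell^2/2\big]\le C\psi(\sigma).\tag{5.3}$$

Let $\varepsilon_1$ be small, with associated numbers $\sigma_1$ and $\delta_1$. By the lower bound on $h$ and Sudakov's inequality, there is a set $Z$ as in (5.2), at scale $\delta_1$, with $w(Z)\ge c_1\psi(\sigma_1)$ and $c_1\le1$. Put $\sigma_0=\sigma_1/c_1$. Then (5.2) gives
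$$F(\sigma_0)\ge c_1\psi(\sigma_1)/2\ge c\psi(\sigma_0).$$
Apply Theorem 4.3 with $\theta/2$ in place of $\theta$. By (5.3), the resulting $\sigma$ satisfies
$$c(\sigma/\sigma_0)^{\theta/2}\psi(\sigma_0)\le F(\sigma)\le C(\sigma/\sigma_0)^\theta\psi(\sigma_0).$$
Hence $c\sigma_1\le\sigma\le C\sigma_1$ and $F(\sigma)\ge c\psi(\sigma_1)$. It follows that $\sqrt{\sigma^3/F(\sigma)}\le C\varepsilon_1$. Theorem 4.3 and (2.1) give $\omega_S(\varepsilon_1)\ge c\sigma_1$ for every $S$. ∎

We next show that Theorem 5.2 and Corollary 5.3 cannot be extended to any exponent $\alpha\le2/3$.

**Theorem 5.5** *The non-compact set $X=\{x\in\ell^2:x_i\ge0,\ \sum_ix_i\le1\}$ admits a $2/3$-Hölder selection. Every selection on $\mathcal K(X)$ satisfies $\omega_S(\varepsilon)\ge c\varepsilon^{2/3}$ for $\varepsilon\le1$.*

**Proof:** For the lower bound, apply Lemma 4.1 to $y=\sum_{j\le k}(1+\xi_j)e_j/(2k)$, with $t=1/(2k)$ and $\Lambda=1$. It gives $\omega_S(128k^{-3/2})\ge1/(4k)$ for every $k$.

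For the construction, let $a_{ik}$, $i\ge1$, $k\ge0$, be independent with density $2\sin^2(\pi a)$ on $[0,1]$. (This density is used for a similar estimate in [7].) The logarithmic derivatives $\zeta_{ik}=2\pi\cot(\pi a_{ik})$ have mean $0$ and variance $4\pi^2$. Define
$$\Psi(x)=\sum_i\Big[x_i^{3/2}+\sum_ka_{ik}2^{-k}(x_i-4^{-k})_+\Big].$$
The derivative of the $i$-th term is at most $3.5\sqrt{x_i}$. By the Cauchy–Schwarz inequality, $\Psi$ is $5$-Lipschitz on $X$. It is also strongly convex there. Thus it has a unique minimizer $x_A$ on each $A$ in $\mathcal K(X)$, with value $m_A$. This minimizer is measurable, being a limit of approximate minimizers taken from a countable dense subset of $A$. Put $S(A)=\mathbb Ex_A$.

Let $D(A,B)\le\varepsilon\le1$, so that $|m_A-m_B|\le5\varepsilon$. Fix $\tau=4^{-k}$ and split each vector coordinatewise as $x=(x-\tau)_++x\wedge\tau$.

The function $m_A$ is concave in $a_{ik}$, with derivative $\sqrt\tau\,((x_A)_i-\tau)_+$ almost everywhere. For a finitely supported unit vector $f$, integration by parts gives
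$$\sqrt\tau\,\big\langle f,\mathbb E[(x_A-\tau)_+-(x_B-\tau)_+]\big\rangle=-\mathbb E\Big[(m_A-m_B)\sum_if_i\zeta_{ik}\Big]\le10\pi\varepsilon.$$

For the other part, let $y$ be the point of $A$ nearest to $x_B$. Then $\Psi(y)\le m_A+10\varepsilon$, so
$$\tfrac12\Psi(x_A)+\tfrac12\Psi(y)-\Psi\big(\tfrac{x_A+y}2\big)\le5\varepsilon.$$
For $0\le u\le v$, the corresponding midpoint gap of $r\mapsto r^{3/2}$ is
$$\frac12\int_u^v\min(r-u,v-r)\frac{3\,dr}{4\sqrt r}\ \ge\ \frac{3}{32\sqrt\tau}(v\wedge\tau-u\wedge\tau)^2.$$
The other terms of $\Psi$ are convex. Summing over the coordinates gives $\|x_A\wedge\tau-y\wedge\tau\|\le8\varepsilon^{1/2}\tau^{1/4}$. Altogether,
$$\|S(A)-S(B)\|\le10\pi\varepsilon\tau^{-1/2}+8\varepsilon^{1/2}\tau^{1/4}+\varepsilon.$$
Choose $k$ so that $\tau$ is within a factor $4$ of $\varepsilon^{2/3}$. ∎

**Remark** Below the threshold, the entropy condition is still sufficient. Suppose $\log N(X,\delta)=O(\delta^{-s})$ with $s>2$. By Dudley's inequality, a minimal $\delta$-net has width at most $C\delta^{1-s/2}$. Taking $Y$ to be its convex hull gives $\beta(\delta)\le1+C\delta^{-s/2}$. Theorem 3.2, with $\delta=\varepsilon^{1/(1+s)}$, then shows that $S^*$ is Hölder with exponent $(2+s)/(2+2s)$. We do not have a necessary and sufficient condition for $1/2<\alpha\le2/3$.

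## 6 Application to Infinite Horizon Optimization

We return to the setting of [13, section 6]. Assume that the strategy space $X$ is a compact convex subset of a Hilbert space. For each horizon $T>0$, an algorithm supplies a non-empty closed set $A(T)$ of $T$-horizon optimal strategies. We assume that these sets are convex and converge in the Hausdorff metric to $A(\infty)$. The limit is then convex, and in the model of [13] it consists of infinite horizon optimal strategies. Put $\varepsilon_T=D(A(T),A(\infty))$. Theorems 3.2 and 5.2 give the following.

**Theorem 6.1** *Under these assumptions, the strategies $x^*(T)=S^*(A(T))$ converge to $x^*=S^*(A(\infty))$, and*
$$\|x^*(T)-x^*\|\le480\inf_{\delta>0}\big[\varepsilon_T\beta(\delta)+\sqrt{\varepsilon_T\delta}\,\big].$$
*If any tie-breaking rule on $\mathcal K(X)$ has modulus $O(\varphi)$, with $\varphi$ admissible, then $\|x^*(T)-x^*\|=O(\varphi(\varepsilon_T))$, where $\varphi(0)=0$.*

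For comparison, when $\dim X\ge2$ no nearest-point selection has a modulus of smaller order than $\sqrt\varepsilon$. To see this, take a two-dimensional disc in $X$ and an arc in it centered at the projection of the reference point onto its plane. A tangent segment and a chord of length $l$, leaving the same point of the arc in the same sense, are at Hausdorff distance $O(l^2)$. Their nearest points are $l/2$ apart.

The lower bounds in the following examples concern guarantees in terms of the Hausdorff distance. A particular sequence of solution sets may of course behave better.

**Example 6.2** Let $X$ consist of the decision sequences with $|x_i|\le1$ for all $i$. Use the norm $\|x\|^2=\sum_ir^{2i}x_i^2$, where $0<r<1$. Taking $Y$ to be the span of the first $O(\log(1/\delta))$ coordinate vectors gives $\beta(\delta)\le C\sqrt{\log(1/\delta)}$ for small $\delta$. With $\delta=\varepsilon$, we obtain
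$$\omega_{S^*}(\varepsilon)\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$
The same rule serves for every closed convex feasible region inside this cube.

Conversely, let $e_j$ be the normalized coordinate vectors, $k=\lfloor\log\varepsilon/(2\log r)\rfloor$ and $t=\varepsilon\sqrt k/256$. For small $\varepsilon$ we have $t\le\sqrt\varepsilon\le r^k$, so $y=t\sum_{j\le k}\xi_je_j$ lies in $X$. By Lemma 4.1, every selection satisfies
$$\omega_S(\varepsilon)\ge t/2\ge c\varepsilon\sqrt{\log(1/\varepsilon)}.$$
Thus the unavoidable cost of breaking ties on this cube is a factor of order $\sqrt{\log(1/\varepsilon)}$.

**Example 6.3** Let $X$ be the set of capacity paths, that is, the non-decreasing functions from $[0,\infty)$ to $[0,1]$, regarded as a subset of $L^2(e^{-u}du)$. Its entropy is $O(1/\delta)$ [16, Theorem 2.7.5]. By Corollary 5.3 and Theorem 5.2, $S^*$ is Hölder with exponent $3/4$.

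For the converse, divide $[0,\infty)$ into consecutive intervals $I_1,\ldots,I_k$ of equal discounted measure. Let $e_j=\sqrt k\,\mathbf 1_{I_j}$, and let $y$ equal $(2j-1+\xi_j)/(2k)$ on $I_j$. Lemma 4.1 applies with $t=k^{-3/2}/2$ and $\Lambda=1$, and gives
$$\omega_S(128/k^2)\ge k^{-3/2}/4$$
for every selection $S$. Hence the best guarantee for capacity paths has exact order $\varepsilon^{3/4}$, compared with $\varepsilon^{1/2}$ for nearest-point selections.
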